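\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}

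\begin{document}

\title{\bf Constraint or Cost? A Sharp Threshold for Turnpikes\\ at Noise-Free Equilibria in Nonlinear Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun, Wang and Yong showed that the diffusion of a stochastic linear-quadratic problem enters the associated static problem as a cost, and not as a constraint. We determine how far this remains true for nonlinear problems, at an interior equilibrium $z^*$ where the noise vanishes. The system is control-affine, of dimension at least two, with compact state and control sets. Its linearized noise is assumed to have full rank away from $z^*$, which requires several Brownian motions. Let $p$ be the supremum of the orders of the moments in which the linearized system can be stabilized. We prove that the exponential turnpike property at $z^*$, in the $L^1$ sense, holds for a nonempty $C^1$-open set of running costs if and only if $z^*$ is accessible and $0<p<1$. It then holds for every strictly dissipative Lipschitz cost, without convexity or smallness, and the diffusion acts as a constraint. If $z^*$ is accessible and $p>1$, the diffusion acts as a cost. For a generic small linear tilt of a cost comparable to $|z-z^*|^2$, we find the order of the long-run value. The static problem of Sun, Wang and Yong gives its leading term when $p>2$, and the order is different when $1<p\le2$.

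\medskip
\noindent{\bf Keywords.} Turnpike property, nonlinear stochastic control, static optimization, moment stabilizability, strict dissipativity, Bellman equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 93E15, 49L25, 35B40.

\section{Introduction}

Fix a complete probability space carrying a $d$-dimensional standard Brownian motion $W$, with augmented natural filtration $\{\sF_t\}_{t\ge0}$. A \emph{control} is a progressively measurable process with values in a compact set $U\subset\R^m$. We study the state equation
\begin{equation}\label{state}
dX(t)=b(X(t),u(t))\,dt+\si(X(t),u(t))\,dW(t),\qquad X(0)=x,
\end{equation}
with the cost functional
\[
J_T(x;u)=\E\int_0^T\ell(Z(t))\,dt,\qquad Z(t)=(X(t),u(t)).
\]
The initial state lies in a compact set $\X\subset\R^n$ which no controlled trajectory leaves. The running cost $\ell$ is a Lipschitz function on a fixed closed ball $\B\supset\X\times U$.

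\medskip
\noindent{\bf Problem (S)$_T$.} Given $x\in\X$, minimize $J_T(x;u)$ over all controls. The infimum is denoted by $V_T(x)$, or by $V_T^\ell(x)$.
\medskip

We assume no convexity, so the infimum need not be attained. A control is \emph{$\e$-optimal} if $J_T(x;u)\le V_T(x)+\e$. We say that $\ell$ has the \emph{exponential turnpike property at} $z^*=(x^*,u^*)$ if there are $K,\mu>0$ such that
\begin{equation}\label{TP}
\E|X(s)-x^*|+\E\int_s^t|Z(r)-z^*|\,dr\le K\big[e^{-\mu s}+e^{-\mu(T-t)}+\e\big],\qquad 0\le s\le t\le T,
\end{equation}
for all $T>0$, $x\in\X$, $\e\ge0$ and all $\e$-optimal controls. The norm is inside the expectation: the random trajectory itself has to stay near one point.

For deterministic problems, exponential estimates were obtained in \cite{PZ,TZ}, and the link with strict dissipativity is studied in \cite{GM}. Sun, Wang and Yong \cite{SWY} treated stochastic linear-quadratic (LQ) problems and estimated $|\E Z(t)-z^*|$ under mean-square stabilizability. Later LQ results compare the optimal pair with a reference process, and allow mean-field terms or indefinite weights \cite{SY,JJSY,BJ,HLWX}. Outside the LQ class, Conforti \cite{Conforti} proved exponential turnpike estimates for weakly dissipative diffusions with controlled drift. Schie\ss l, Baumann, Faulwasser and Gr\"une \cite{SBFG} derived several stochastic turnpike properties from dissipativity in discrete time. Large-time limits of Bellman equations are studied in \cite{CFP} for dissipative dynamics, and in \cite{CCR} for diffusions degenerating at a boundary.

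The central question of \cite{SWY} is which static problem determines $z^*$. The obvious candidate is
\begin{equation}\label{naive}
\text{minimize }\ \ell(z)\quad\text{subject to}\quad b(z)=0,\quad\si(z)=0.
\end{equation}
It is shown there that \eqref{naive} is wrong for LQ problems. In our normalization, the right problem is
\begin{equation}\label{SWYstatic}
\text{minimize }\ \ell(z)+\tr\big(\si(z)^\top P\si(z)\big)\quad\text{subject to}\quad b(z)=0,
\end{equation}
where $P$ solves an algebraic Riccati equation. The authors close by suggesting that this principle should matter for general stochastic control problems.

Problem \eqref{naive} is tied to \eqref{TP}. Suppose that \eqref{TP} holds. Averaging It\^o's formula for $X$ and for $|X-x^*|^2$ over $[0,T]$ gives $b(z^*)=0$ and $\si(z^*)=0$. Moreover $V_T\ge T\ell(z^*)-K$, and every feasible point of \eqref{naive} is a constant trajectory. Hence $z^*$ solves \eqref{naive}. For special costs, such as $|z-z^*|^2$, this is no surprise. We ask whether it can happen for an \emph{open set} of costs.

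Our answer concerns control-affine systems with $n\ge2$ whose linearized noise at the interior point $z^*$ is nondegenerate; see (H1)--(H2) below. It depends on whether $x^*$ is accessible, in the sense of (H3), and on one number: the supremum $p$ of all $s$ for which the linearized system can be stabilized in the $s$-th moment.
\begin{itemize}
\item Property \eqref{TP} holds for a nonempty $C^1$-open set of costs \emph{if and only if} $x^*$ is accessible and $0<p<1$. The largest such open set consists exactly of the strictly dissipative costs (Theorem \ref{main}). For these costs, the rejected problem \eqref{naive} is the right one, and small changes of the cost do not move the turnpike at all.
\item Let $x^*$ be accessible and $p>1$. Add a generic linear term of size $\eta$ to a cost comparable to $|z-z^*|^2$. The long-run value then drops by an amount of order $\eta^{p/(p-1)}$ if $p<2$, $\eta^2/|\log\eta|$ if $p=2$, and $\eta^2$ if $p>2$. For $p<2$ this is the order produced by a penalty $|\si|^p$. For $p>2$, problem \eqref{SWYstatic} for the LQ approximation gives the exact leading term (Theorem \ref{static}).
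\end{itemize}
Heuristically, a displacement of size $\e$ from $z^*$ gains $O(\e)$. It also switches on the noise, which causes a large excursion with probability of order $\e^p$, however one steers. The loss dominates when $p<1$.

The turnpike estimate has to be proved for a nonconvex problem whose diffusion is controlled and degenerates on the turnpike itself. Two steps replace the Riccati equation. One is a H\"older estimate for $V_T$ with the exact exponent $p$, uniform in $T$ (Theorem \ref{holder}). The other is a stopping argument which controls both ends of the time interval (Lemma \ref{return}).

Several ideas are borrowed. For uncontrolled systems, the moment Lyapunov function and the role of its zero are due to Arnold \cite{Arnold} and to Baxendale and Stroock \cite{BS}. Our homogeneous solution resembles the fundamental solutions of Armstrong, Sirakov and Smart \cite{ASS}; a matrix eigenvalue problem for the optimal second-moment rate appears in \cite{JNW}. The H\"older estimate uses the method of Ishii and Lions \cite{IL}, the analytic counterpart of the reflection coupling of \cite{LR}, which was applied to turnpikes in \cite{Conforti}. Persistence of a minimizing orbit under changes of the cost is familiar in ergodic optimization \cite{YH}. We are not aware of an earlier result identifying the threshold $p=1$.

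Section 2 contains the hypotheses and some tools. Section 3 introduces the exponent $p$, and Section 4 treats the convergence of the value function. The main theorem is proved in Section 5. Section 6 deals with the static problem for $p>1$ and gives an example, and Section 7 concludes.

\section{Preliminaries}

We write $z=(x,u)$ and place $z^*$ at the origin. The letters $K$ and $c$ denote positive constants which may change from line to line. They never depend on the horizon or on the control. We write $f\asymp g$ if $cg\le f\le Kg$. The linear parts of $b$ and $\si$ at the origin are
\[
b_0(z)=Ax+Bu,\qquad \si_0(z)=(C_1x+D_1u,\dots,C_dx+D_du)\in\R^{n\times d}.
\]

\noindent{\bf(H1)} We have $n\ge2$ and $m\ge1$. The maps $b,\si$ are affine in $u$, with coefficients in $C_b^2(\R^n)$. The compact set $\X$ is invariant under every control. The origin is an interior point of $\X\times U$, and $b(0)=0$, $\si(0)=0$.

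\smallskip
\noindent{\bf(H2)} The matrix $\si_0(z)$ has rank $n$ for every $z\ne0$.

\smallskip
\noindent{\bf(H3)} The origin is \emph{accessible}: for every $x\in\X$ and every neighborhood $O$ of $0\in\R^n$, there are a control and a time $t$ with $\Prob(X(t)\in O)>0$.

\smallskip
Hypotheses (H1)--(H2) are in force throughout, and (H3) is mentioned when used. Condition (H2) holds, for example, when each entry of $(A,B)$ is perturbed by its own white noise. It is local: away from the origin the noise may degenerate, and \eqref{naive} may have other feasible points.

Since the system is affine in $u$,
\begin{equation}\label{taylor}
|b(z)-b_0(z)|+|\si(z)-\si_0(z)|\le K|x||z|.
\end{equation}
Fix $r_0\in(0,1]$ such that $\{|x|\le r_0\}\subset\operatorname{int}\X$, $\{|u|\le2r_0\}\subset U$, and
\begin{equation}\label{elliptic}
c|z|^2I\le\si(z)\si(z)^\top\le K|z|^2I,\qquad |x|\le r_0,\ u\in U.
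\end{equation}
Put $L^u\f=\lan b,\nabla\f\ran+\frac12\tr(\si\si^\top D^2\f)$, and define $L_0^u$ in the same way from $b_0,\si_0$. We often use the weight
\[
N=N(z)=|z|^2/|x|^2\ge1,\qquad\text{for which }\ N|x|\ge|z|.
\]
We also fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

For $\f\in C(\X)$ let
\[
S_t^\ell\f(x)=\inf_u\E\Big[\int_0^t\ell(Z)\,ds+\f(X(t))\Big],\qquad\text{so that }V_t=S_t^\ell0.
\]
We use the following standard facts of dynamic programming \cite{FS,Krylov}. The maps $S_t^\ell$ form an order-preserving semigroup on $C(\X)$ and commute with adding constants. Under any control, $\int_0^t\ell(Z)ds+S^\ell_{T-t}\f(X(t))$ is a continuous submartingale on $[0,T]$. The function $V$ is continuous, and in $(0,\infty)\times\operatorname{int}\X$ it is a viscosity solution of
\begin{equation}\label{HJB}
\partial_tV=\min_{u\in U}\,[L^uV+\ell].
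\end{equation}
As usual, the subsolution inequality also holds at a maximum over $(0,T]\times\operatorname{int}\X$ attained at $t=T$. Finally, $|x|\le\E|X(t)|+K\E\int_0^1|Z|ds$ for $t\le1$, so that
\begin{equation}\label{unit}
\E\int_0^1|Z|\,ds\ge c|x|,\qquad \E\int_0^1|Z|^2ds\ge c|x|^2.
\end{equation}

\begin{lemma}\label{ito}
Let $\f\in C(\R^n)\cap C^2(\R^n\setminus\{0\})$ vanish at $0$ and be positive elsewhere. Suppose that $L^u\f(x)\ge\psi(z)$ on $(\X\setminus\{0\})\times U$, where $\psi$ is continuous and $\psi(0)=0$. Then $\E\f(X(t))\ge\f(x)+\E\int_0^t\psi(Z)ds$ for every control.
\end{lemma}

\begin{proof}
The function $\chi_k(s)=\int_0^s\vartheta(kr)dr$ is convex and vanishes near $0$. Hence $\chi_k(\f)\in C^2$ and $L^u\chi_k(\f)\ge\chi_k'(\f)\psi$. Apply It\^o's formula and let $k\to\infty$. This gives the claim with $\psi(Z)1_{\{X\ne0\}}$ in place of $\psi(Z)$. The occupation time formula gives $\int_0^t1_{\{X_1=0\}}d\lan X_1\ran=0$ for the first coordinate. By \eqref{elliptic}, $u=0$ almost everywhere on $\{X=0\}$, so the indicator can be dropped.
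\end{proof}

\begin{lemma}\label{descent}
For each $\gamma\in(0,1)$ there is $\pi>0$ such that, for every control and every bounded stopping time $\tau$,
\[
\Prob\Big(\min_{\tau\le t\le\tau+1}|X(t)|\le\gamma|X(\tau)|\ \Big|\ \sF_\tau\Big)\ge\pi\qquad\text{on }\{0<|X(\tau)|\le r_0/2\}.
\]
\end{lemma}

\begin{proof}
For large $\beta$ and $0<|x|\le r_0$, \eqref{elliptic} gives $L^u|x|^{-\beta}\ge N(c\beta^2-K\beta)|x|^{-\beta}\ge c_1\beta^2|x|^{-\beta}$. So $e^{-c_1\beta^2(t-\tau)}(|X(t)|/|X(\tau)|)^{-\beta}$ is a submartingale until the ratio leaves $(\gamma,2)$. Stop it at that time or at $\tau+1$, whichever comes first. The conditional probability $\pi'$ in the statement then satisfies
\[
1\le\gamma^{-\beta}\pi'+2^{-\beta}+\gamma^{-\beta}e^{-c_1\beta^2}.
\]
For large $\beta$ this gives $\pi'\ge\gamma^\beta/2$.
\end{proof}

We need two ergodic problems on the unit sphere of $\R^n$. They rest on the classical theory of uniformly elliptic Bellman equations with uniformly H\"older coefficients \cite{CC,Safonov}. The Krylov--Safonov Harnack and H\"older estimates hold in terms of the supremum of the right-hand side. For some $\gamma>0$, the $C^{2,\gamma}$ norm of a solution is bounded by a constant times the sum of its supremum and the H\"older norms of the free terms. The equation has a unique classical solution when its zero-order coefficients are uniformly negative.

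\begin{lemma}\label{sphere}
Let $\cG^a$ be uniformly elliptic linear operators on the sphere without zero-order term, and let $f^a$ be functions. Assume that the coefficients and the $f^a$ are continuous in a compact parameter $a$ and are bounded in a H\"older norm $\|\cdot\|_*$.
\begin{enumerate}
\item[\rm(i)] There are $\nu\in\R$ and $\chi\in C^2$ with $\min_a(\cG^a\chi+f^a)=\nu$ and
\[
\|\chi\|_\infty\le K\|\min_af^a\|_\infty,\qquad\|\chi\|_{C^2}\le K\sup_a\|f^a\|_*,
\]
where $K$ does not depend on the $f^a$.
\item[\rm(ii)] There are $\Lambda\in\R$ and a positive $\phi\in C^{2,\gamma}$ with $\min_a(\cG^a\phi+f^a\phi)=\Lambda\phi$. If this operator commutes with the antipodal map, $\phi$ can be taken even.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Solve $\beta\chi_\beta=\min_a(\cG^a\chi_\beta+f^a)$ for $\beta>0$. With $f=\min_af^a$, the maximum principle gives $|\beta\chi_\beta|\le\|f\|_\infty$. Also $\min_a\cG^a\chi_\beta\le\beta\chi_\beta-f\le\max_a\cG^a\chi_\beta$. Harnack's inequality gives the first bound for $\chi_\beta-\min\chi_\beta$, and the $C^{2,\gamma}$ estimate gives the second. Let $\beta\to0$ along a subsequence.

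(ii) Fix $\beta>\sup|f^a|$, and let $\mathcal R\psi$ be the solution of $\beta\phi-\min_a(\cG^a\phi+f^a\phi)=\psi$. By the maximum principle and the H\"older estimate, $\mathcal R$ extends to a continuous, compact, order-preserving map on continuous functions. Apply Schauder's theorem to $\psi\mapsto\mathcal R(\psi+\e)/\|\mathcal R(\psi+\e)\|_\infty$ on $\{0\le\psi\le1\}$, restricted to even functions if desired. We obtain $\phi_\e>0$ with maximum $1$ and $\nu_\e>0$ such that
\[
\beta\phi_\e-\min_a(\cG^a\phi_\e+f^a\phi_\e)=\nu_\e(\phi_\e+\e).
\]
Evaluating at a minimum point gives $\nu_\e\le2\beta$. The estimates above let us pass to a limit as $\e\to0$. The limit is positive by Harnack's inequality.
\end{proof}

\section{Stabilizability and the Critical Exponent}

Consider the linearized system
\begin{equation}\label{lin}
dY=b_0(Y,v)\,dt+\si_0(Y,v)\,dW,\qquad Y(0)=y,
\end{equation}
where $v$ is any bounded, progressively measurable, $\R^m$-valued process.

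\begin{definition}
For $s>0$, system \eqref{lin} is \emph{$L^s$-stabilizable} if $\inf_v\E|Y(t)|^s\to0$ as $t\to\infty$ for every $y$. The \emph{critical exponent} $p$ is the supremum of such $s$, with $p=0$ if there are none.
\end{definition}

The ratio $|u|/|x|$ is unbounded, so we compactify it. For $a=(\alpha,v)\in[0,1]\times\R^m$ with $\alpha^2+|v|^2=1$, put $z^a=(\alpha x,|x|v)$ and
\[
\cL^a\f(x)=\alpha\lan b_0(z^a),\nabla\f\ran+\tfrac12\tr\big(\si_0(z^a)\si_0(z^a)^\top D^2\f\big).
\]
If $\alpha>0$ and $u=|x|v/\alpha$, then $N=\alpha^{-2}$ and $L_0^u=N\cL^a$. The operators $\cL^a$ are Lipschitz in $a$ and commute with dilations. By (H2), their diffusion matrices are comparable to $|x|^2I$. The map $x\mapsto-x$ exchanges $\cL^{(\alpha,v)}$ and $\cL^{(\alpha,-v)}$. For $\delta\in(0,1]$, any $a$ can be moved by at most $2\delta$ so that $\alpha\ge\delta$.

By Lemma \ref{sphere}(ii), for each $s>0$ there is a positive even function $H_s$ on $\R^n\setminus\{0\}$, locally $C^{2,\gamma}$ and homogeneous of degree $s$, with
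\[
\min_a\cL^aH_s=\Lambda(s)H_s.
\]
We set $H_s(0)=0$. If $\f$ is any positive $C^2$ function homogeneous of degree $s$, then touching $H_s$ from above and from below by multiples of $\f$ gives
\begin{equation}\label{minmax}
\min_{|x|=1}\ \min_a\frac{\cL^a\f}{\f}\ \le\ \Lambda(s)\ \le\ \max_{|x|=1}\ \min_a\frac{\cL^a\f}{\f}.
\end{equation}

\begin{proposition}\label{exponent}
We have $p<\infty$. For $s>0$, the following are equivalent: \eqref{lin} is $L^s$-stabilizable; $\Lambda(s)<0$; $s<p$. If $p>0$, then $\Lambda(p)=0$.
\end{proposition}

\begin{proof}
If $\Lambda(s)\ge0$, then $L_0^uH_s\ge0$ for all $u$. It\^o's formula for $\chi_k(H_s)$ gives $\E H_s(Y(t))\ge H_s(y)$, so the system is not $L^s$-stabilizable.

If $\Lambda(s)<0$, there is a bounded Borel map $u(\cdot)$ on the sphere with $L_0^{u(y)}H_s(y)\le-c$. Extend it homogeneously of degree one. Holding the value $u(y)$ for a small fixed time $\delta$ gives $\E H_s(Y(\delta))\le(1-c\delta)H_s(y)$, first uniformly on the sphere and then everywhere by scaling. Repeating this at the times $k\delta$ makes the $s$-th moments of the state and of the control decay exponentially. On bounded intervals this control has all moments and can be approximated by bounded ones.

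By \eqref{minmax} with $\f=|x|^{s-s'}H_{s'}$, the function $\Lambda$ is continuous. With $\f=|x|^s$ we get $\Lambda(s)\ge cs^2-Ks$. By Jensen's inequality, $L^s$-stabilizability passes to smaller $s$. Thus $\{\Lambda<0\}=(0,p)$, and the remaining claims follow.
\end{proof}

In particular, the mean-square stabilizability assumed in \cite{SWY} forces $p>2$. By \eqref{minmax}, the condition $0<p<1$ persists under small changes of $A,B,C_j,D_j$. When $p>0$ we write $H=H_p$.

\begin{lemma}\label{Hest}
Let $p>0$. For $0<|x|\le r_0$ there is $\kappa(x)\in\R^m$ with $|\kappa(x)|\le r_0$ such that
\[
L^uH\ge-K|x|NH,\quad |\si^\top\nabla H|^2\asymp NH^2\quad(u\in U),\qquad L^{u}H\le K|x|NH\quad(u=\kappa(x)).
\]
The same holds for $L_0^u$ and $\si_0$.
\end{lemma}

\begin{proof}
By \eqref{taylor}, $|L^uH-L_0^uH|\le K|x|NH$, and $L_0^uH\ge0$. Euler's identity $\lan x,\nabla H\ran=pH$ gives $|\nabla H|\asymp H/|x|$, and the second claim follows from \eqref{elliptic}. For the third, take $a$ with $\cL^aH(x)=0$ and move it so that $\alpha\ge|x|/r_0$. Then $\cL^aH\le K|x|H$, and we put $\kappa(x)=|x|v/\alpha$.
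\end{proof}

We use this lemma together with the chain rule
\begin{equation}\label{chain}
L^u\Phi(H)=\Phi'(H)L^uH+\tfrac12\Phi''(H)|\si^\top\nabla H|^2.
\end{equation}
The first consequence is that, for $p<1$, first-order deviations from the origin are controlled by second-order ones.

\begin{proposition}\label{reverse}
Let $0<p<1$. For all $x\in\X$, $t\ge0$ and all controls,
\begin{equation}\label{rev}
|x|^p+\E\int_0^t|Z|\,ds\le K\,\E|X(t)|^p+K\,\E\int_0^t|Z|^2ds.
\end{equation}
\end{proposition}

\begin{proof}
Let $\f=H+H^{1/p}$, so that $\f\asymp|x|^p$ on $\X$. For small $x\ne0$, Lemma \ref{Hest} and \eqref{chain} give $L^u\f\ge N(c|x|-K|x|^{1+p})\ge c|z|$. Away from $x=0$, $L^u\f$ is bounded. Hence $L^u\f\ge c|z|-K|z|^2$ on $(\X\setminus\{0\})\times U$, and Lemma \ref{ito} applies.
\end{proof}

The second consequence bounds the cost of stabilization. For $i=1,2$ put
\[
\omega_i(r)=r^{\min(i,p)}\quad\text{if }p\ne i,\qquad\omega_i(r)=r^i\log(2+1/r)\quad\text{if }p=i.
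\]

\begin{proposition}\label{stab}
Let {\rm(H3)} hold and $p>0$. There is $K$ such that, for all $w\ge0$ and $T>0$, the cost $\ell=|z|+w|z|^2$ satisfies $V_T(x)\le K[\omega_1(|x|)+w\,\omega_2(|x|)]$ on $\X$.
\end{proposition}

\begin{proof}
Let $\Phi_i(s)=s^{i/p}$ if $i<p$, and $\Phi_i(s)=s\log(1/s)$ if $i=p$. If $i>p$, let $\Phi_i(s)=s-s^{1+\gamma}$ with $p\gamma=\min(i-p,1/2)$. Put $\f_i=\Phi_i(H)$. By Lemma \ref{Hest} and \eqref{chain}, there is a small $\eta$ such that, on $\{0<H\le\eta\}$,
\[
\f_i\asymp\omega_i(|x|),\qquad L^{u}\f_i\le-cN|x|^i\le-c|z|^i\quad\text{for }u=\kappa(x).
\]
Let $M=\max_\X V_T$, and note that $V_t$ increases with $t$. For a large $K_1$, independent of $w$ and $T$,
\begin{equation}\label{localbound}
V_t\le K_1(\f_1+w\f_2)+M\f_2/\Phi_2(\eta)\qquad\text{on }[0,T]\times\{H\le\eta\}.
\end{equation}
Indeed, this holds if $t=0$, $x=0$ or $H=\eta$. Elsewhere the right-hand side is a strict classical supersolution of \eqref{HJB}, so the difference has no positive maximum.

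By \eqref{localbound}, $V_T\le K(1+w)+M/2$ on a fixed open neighborhood $O$ of $0$. For a fixed control and time, $\Prob(X(t)\in O)$ is lower semicontinuous in the initial state. By (H3) and compactness there are $t_0,\pi>0$ such that, from each $x$, some control gives $\Prob(X(t)\in O)\ge\pi$ at some $t\le t_0$. Hence
\[
V_T(x)\le V_{T+t}(x)\le K(1+w)+\E V_T(X(t))\le K(1+w)+(1-\pi/2)M.
\]
Thus $M\le K(1+w)$. Insert this in \eqref{localbound} and use $\omega_2\le K\omega_1$ on bounded sets.
\end{proof}

\section{Convergence of the Value Function}

\begin{lemma}\label{limit}
Suppose that $\ell(0)=0$, that $J_T(x;u)\ge c\,\E\int_0^T|Z|ds-K$ for all $T,x,u$, and that $|V_t(x)-V_t(0)|\le K|x|^\gamma$ for all $t,x$ and some $\gamma\in(0,1]$. Then $V_t$ converges uniformly on $\X$, and the limit is a fixed point of every $S_t^\ell$.
\end{lemma}

\begin{proof}
One can wait at the origin at no cost, so $v(t)=V_t(0)$ is nonincreasing. It is bounded below, and so $V$ is bounded. Let $t,t'\ge2R$, and take an $\e$-optimal control for $V_t(x)$ with $\e\le1$. Then $\E\int_0^t|Z|ds\le K$, so $\E|X(s)|\le K/R$ for some $s\le R$. Dynamic programming gives
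\[
V_{t'}(x)-V_t(x)\le\e+\E\big[V_{t'-s}(X(s))-V_{t-s}(X(s))\big]\le\e+v(R)-v(\infty)+KR^{-\gamma}.
\]
Thus $V_t$ is uniformly Cauchy. The last claim holds because $S_t^\ell$ is nonexpansive.
\end{proof}

Let (H3) hold and $p>0$. By Proposition \ref{stab}, the lemma applies to $|z|+w|z|^2$. We denote the limit by $\Gamma_w$. Thus
\begin{equation}\label{Gamma}
S_t^{|z|+w|z|^2}\Gamma_w=\Gamma_w,\qquad 0\le\Gamma_w(x)\le K[\omega_1(|x|)+w\,\omega_2(|x|)].
\end{equation}

For a cost which changes sign, optimal trajectories may leave the origin near the final time. We must therefore compare two moving trajectories. When they are close to each other relative to their distance from the origin, we reflect the noise. Otherwise we stabilize their difference.

\begin{theorem}\label{holder}
Let $0<p<1$, let $\ell$ be Lipschitz, and suppose that $V$ is bounded on $[0,\infty)\times\X$. Then $|V_t(x)-V_t(0)|\le K|x|^p$ for all $t\ge0$ and $x\in\X$.
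\end{theorem}

\begin{proof}
Let $\f=H-H^{1/p}$. For small $\xi\ne0$ we have $\f\asymp|\xi|^p$, $|\nabla\f|\le K|\xi|^{p-1}$ and $|D^2\f|\le K|\xi|^{p-2}$. By Euler's identity,
\begin{equation}\label{radial}
\lan D^2\f(\xi)\xi,\xi\ran=p(p-1)H(\xi)\le-c|\xi|^p.
\end{equation}
We shall choose a small $\delta$, then a small $r\le\delta r_0/2$, then $M_0=2\|V\|_\infty/r^2$, and finally a large $M$. In particular $M\f\ge2\|V\|_\infty$ on $\{|\xi|=r\}$. We claim that, for every $\eta>0$,
\begin{equation}\label{double}
V_t(x)-V_t(y)\le\Xi(x,y)+\eta t,\qquad\Xi(x,y)=M\f(x-y)+M_0|y|^2,
\end{equation}
whenever $t\ge0$, $|y|\le r$ and $|x-y|\le r$. The theorem follows by letting $\eta\to0$ and taking $y=0$ or $x=0$.

Suppose that \eqref{double} fails. The difference of its two sides then has a positive maximum at an interior point with $t>0$ and $\xi=x-y\ne0$. By \cite[Theorem 8.3]{CIL}, for each $\e>0$ there are a limiting parabolic superjet $(a_1,\nabla_x\Xi,P_1)$ of $V$ at $(t,x)$ and a limiting subjet $(a_2,-\nabla_y\Xi,P_2)$ at $(t,y)$ with
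\[
a_1-a_2=\eta,\qquad\operatorname{diag}(P_1,-P_2)\le D^2\Xi+\e(D^2\Xi)^2.
\]
Let $u$ attain the minimum in the supersolution inequality at $(t,y)$, and put $z=(y,u)$. Use any $u'\in U$ in the subsolution inequality at $(t,x)$. For an orthogonal $d\times d$ matrix $O$, test the matrix inequality on the $2n\times d$ matrix with blocks $\si(x,u')$ and $\si(y,u)O$. If $\e$ is so small that its contribution is less than $\eta$, we obtain
\begin{equation}\label{visc}
0<\ell(x,u')-\ell(y,u)+M\mathcal D+KM_0|z|^2,
\end{equation}
where
\[
\mathcal D=\lan b(x,u')-b(y,u),\nabla\f(\xi)\ran+\tfrac12\tr\big(\Sigma\Sigma^\top D^2\f(\xi)\big),\qquad\Sigma=\si(x,u')-\si(y,u)O.
\]

\emph{Case 1: $|\xi|\le\delta|z|$.} By \eqref{elliptic} there is a unit vector $e\in\R^d$ with $\si(z)e=s\xi/|\xi|$ and $s\asymp|z|$. Take $u'=u$ and $O=I-2ee^\top$. Then $\Sigma$ differs from $2s\xi e^\top/|\xi|$ by at most $K|\xi|$. By \eqref{radial}, for small $\delta$,
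\[
\mathcal D\le|\xi|^{p-2}\big(K|\xi|^2+K|\xi||z|-c|z|^2\big)\le-c|z|^2|\xi|^{p-2}.
\]
The other terms of \eqref{visc} add up to at most $K|\xi|+KM_0|z|^2\le K(1+M_0)|z|^2|\xi|^{p-2}$. For large $M$ this is a contradiction.

\emph{Case 2: $|z|<|\xi|/\delta$.} Now $|u|\le r_0$, so $u'=u+\kappa(\xi)\in U$. Take $O=I$ and put $\zeta=(\xi,\kappa(\xi))$. Since the coefficients are affine in the control,
\[
|b(x,u')-b(y,u)-b_0(\zeta)|+|\Sigma-\si_0(\zeta)|\le K(|z|+|\xi|)|\zeta|\le K_\delta|\xi||\zeta|.
\]
By Lemma \ref{Hest} and \eqref{chain}, for small $r$,
\[
\mathcal D\le L_0^{\kappa(\xi)}\f(\xi)+K_\delta N(\zeta)|\xi|^{1+p}\le N(\zeta)\big(K_\delta|\xi|^{1+p}-c|\xi|\big)\le-cN(\zeta)|\xi|.
\]
The other terms of \eqref{visc} add up to at most $K|\zeta|+K_\delta M_0|\xi|^2\le K_\delta(1+M_0)N(\zeta)|\xi|$. For large $M$ this is again a contradiction. None of the choices depends on $\eta$.
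\end{proof}

\section{The Turnpike Property}

We call $\ell$ \emph{strictly dissipative} if there are $c,K>0$ such that
\begin{equation}\label{SD}
J_T(x;u)-T\ell(0)\ge c\,\E\int_0^T|Z|^2dt-K
\end{equation}
for all $T>0$, $x\in\X$ and all controls. This is the usual notion, with a quadratic margin and bounded available storage. Every cost with $\ell(z)\ge\ell(0)+c|z|^2$ satisfies it. Let $\sT$ be the set of $\ell\in C^1(\B)$ which have the exponential turnpike property \eqref{TP} at the origin.

\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold. The set $\sT$ has nonempty interior in $C^1(\B)$ if and only if {\rm(H3)} holds and $0<p<1$. In that case the interior of $\sT$ is the set of strictly dissipative costs in $C^1(\B)$, and it is dense in $\sT$.
\end{theorem}

The positive part holds for Lipschitz costs and includes the value function.

\begin{theorem}\label{suff}
Let {\rm(H1)--(H3)} hold and $0<p<1$. The strictly dissipative costs form an open set in the Lipschitz norm. Each of them has the property \eqref{TP} at the origin. For each of them there are $V_\infty\in C(\X)$ and $K,\mu>0$ such that
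\begin{equation}\label{valueconv}
\|V_T-T\ell(0)-V_\infty\|_\infty\le Ke^{-\mu T},\qquad T\ge0.
\end{equation}
\end{theorem}

\subsection{Sufficiency}

In this subsection (H3) holds, $0<p<1$, and $\ell$ is strictly dissipative with $\ell(0)=0$. By \eqref{rev} there is $c_0>0$ such that
\begin{equation}\label{SD1}
J_T(x;u)\ge2c_0\,\E\int_0^T|Z|\,dt-K.
\end{equation}
The value functions of $\ell$ and of $\tilde\ell=\ell-c_0|z|$ lie between $-K$ and $K\Gamma_0$. By Theorem \ref{holder} and Lemma \ref{limit}, the uniform limits
\[
h=\lim_{t\to\infty}\big(V_t^\ell-V_t^\ell(0)\big),\qquad\tilde h=\lim_{t\to\infty}\big(V_t^{\tilde\ell}-V_t^{\tilde\ell}(0)\big)
\]
exist. They are fixed by the respective semigroups, and $|h|+|\tilde h|\le K|x|^p$. Put
\[
G=h-\tilde h,\qquad I(t)=h(X(t))-h(x)+\int_0^t\ell(Z)\,ds.
\]
Under every control, $I$ is a continuous submartingale with $I(0)=0$. For each $T$, $\inf_u\E I(T)=0$. The process $\tilde h(X(t))+\int_0^t\tilde\ell(Z)ds$ is also a submartingale. Thus, for bounded stopping times $\tau\le\tau'$,
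\begin{equation}\label{Gsuper}
\E\Big[G(X(\tau'))+c_0\int_\tau^{\tau'}|Z|\,ds\ \Big|\ \sF_\tau\Big]\le G(X(\tau))+\E\big[I(\tau')-I(\tau)\mid\sF_\tau\big].
\end{equation}

\begin{lemma}\label{Gsize}
$G(x)\asymp|x|^p$ on $\X$.
\end{lemma}

\begin{proof}
Only the lower bound needs proof. For $T\ge1$ take a control with $\E I(T)\le1/T$. By \eqref{Gsuper}, $\E\int_0^T|Z|dt\le K$, so $\E|X(s)|\le K/T$ for some $s\le T$. A second use of \eqref{Gsuper} gives $c_0\E\int_0^s|Z|dt\le G(x)+KT^{-p}$. Since $Z$ is bounded, \eqref{rev} gives $|x|^p\le KT^{-p}+K\E\int_0^s|Z|dt$. Combine these and let $T\to\infty$.
\end{proof}

Inequality \eqref{Gsuper} gives no exponential rate by itself, because the dissipation $|x|$ is much smaller than $G$ near the origin. The rate comes from the fluctuations of $G(X)$, which no control can suppress.

\begin{lemma}\label{return}
For each $M\ge1$ there are $K,\mu>0$ with the following property. For all $x\in\X$, $t\ge0$ and every control, there is a stopping time $\tau\le t$ with
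\[
M\,\E G(X(\tau))\le\E I(\tau)+Ke^{-\mu t}.
\]
\end{lemma}

\begin{proof}
Put $\tau_0=0$, $G_j=G(X(\tau_j))$ and
\[
\tau_{j+1}=(\tau_j+1)\wedge\inf\{s\ge\tau_j:G(X(s))\le G_j/4\}.
\]
Write $\E_j$ for conditional expectation given $\sF_{\tau_j}$, and $a_j=\E_j[I(\tau_{j+1})-I(\tau_j)]\ge0$. We claim that, for a fixed $\gamma\in(0,1)$,
\begin{equation}\label{gap}
\E_j\Big[c_0\int_{\tau_j}^{\tau_{j+1}}|Z|\,ds+\big(\sqrt{G_{j+1}}-\sqrt{G_j}\big)^2\Big]\ge2\gamma G_j\qquad\text{on }\{G_j>0\}.
\end{equation}
If $|X(\tau_j)|\le r_0/2$, Lemmas \ref{descent} and \ref{Gsize} show that $G_{j+1}=G_j/4$ with conditional probability at least some fixed $\pi>0$. On that event the square equals $G_j/4$. If $|X(\tau_j)|>r_0/2$, then either $G_{j+1}=G_j/4$, or $G(X)\ge G_j/4\ge c$ throughout an interval of length one. In the latter case the integral is at least $c$, while $G_j$ is bounded. This proves \eqref{gap}.

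Now use the identity $2\sqrt g\,(\sqrt{g'}-\sqrt g)=g'-g-(\sqrt{g'}-\sqrt g)^2$. With \eqref{Gsuper} and \eqref{gap}, it gives
\begin{equation}\label{step}
\E_j\sqrt{G_{j+1}}\le(1-\gamma)\sqrt{G_j}+\frac{a_j}{2\sqrt{G_j}}\qquad\text{on }\{G_j>0\}.
\end{equation}
Choose $\mu>0$ so small that $e^\mu\le2$ and $(e^{2\mu}-1)M\le1-e^\mu(1-\gamma)$. Set
\[
\delta_j=\|G\|_\infty e^{-2\mu(\lfloor t\rfloor-j)},\qquad k=\min\{j:G_j\le\delta_j\},\qquad\Phi_j=M\delta_j+\sqrt{\delta_jG_j}.
\]
Then $k\le\lfloor t\rfloor$, so $\tau=\tau_k\le t$. On $\{j<k\}$ we have $G_j>\delta_j$, and \eqref{step} gives
\[
\E_j\Phi_{j+1}\le e^{2\mu}M\delta_j+e^\mu(1-\gamma)\sqrt{\delta_jG_j}+a_j\le\Phi_j+a_j.
\]
Summing, $\E\Phi_k\le\Phi_0+\E I(\tau)$. Finally, $\Phi_k\ge MG_k$ and $\Phi_0\le Ke^{-\mu t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Add to $\ell$ a function with Lipschitz constant at most $c_0$. After subtracting its value at $0$, \eqref{SD1} survives with $c_0$ in place of $2c_0$. Since $Z$ is bounded, this implies \eqref{SD}. So the set is open.

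Let $v(t)=V_t(0)$, which decreases to a finite limit $v(\infty)$. By Theorem \ref{holder} and Lemma \ref{Gsize}, there is $M\ge1$ with
\begin{equation}\label{MG}
|V_t-h-v(t)|\le MG,\qquad t\ge0.
\end{equation}
This is where the exact exponent $p$ is needed. For any control, take $\tau$ from Lemma \ref{return}. Then
\begin{align*}
J_t(x;u)&\ge\E\Big[\int_0^\tau\ell(Z)ds+V_{t-\tau}(X(\tau))\Big]\\
&\ge h(x)+v(t)+\E I(\tau)-M\E G(X(\tau))\ \ge\ h(x)+v(t)-Ke^{-\mu t}.
\end{align*}
Hence $V_t\ge h+v(t)-Ke^{-\mu t}$. Apply $S_s^\ell$ to both sides, evaluate at $0$ and let $s\to\infty$. This gives $0\le v(t)-v(\infty)\le Ke^{-\mu t}$.

Next, Lemma \ref{return} and \eqref{Gsuper} on $[\tau,t]$ show that, for every control,
\begin{equation}\label{EG}
\E G(X(t))\le\E I(t)+Ke^{-\mu t}.
\end{equation}
By \eqref{MG}, $V_{2t}(x)\le h(x)+v(t)+\E I(t)+M\E G(X(t))$. Use \eqref{EG} and make $\E I(t)$ arbitrarily small. We get $V_{2t}\le h+v(t)+Ke^{-\mu t}$. After halving $\mu$, this proves \eqref{valueconv} with $V_\infty=h+v(\infty)$.

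Finally, let $u$ be $\e$-optimal on $[0,T]$. Then $V_T(x)+\e\ge\E[\int_0^t\ell(Z)ds+V_{T-t}(X(t))]$, and \eqref{valueconv} gives $\E I(t)\le\e+Ke^{-\mu(T-t)}$. For $s\le t$, \eqref{EG} and \eqref{Gsuper} show that both $\E G(X(s))$ and $c_0\E\int_s^t|Z|dr$ are at most $\E I(t)+Ke^{-\mu s}$. Since $|x|\le KG(x)$ on $\X$, we obtain \eqref{TP}.
\end{proof}

\subsection{Necessity}

Define the upper and lower long-run values
\[
\overline\lambda(\ell)=\limsup_{T\to\infty}\frac1T\max_\X V_T^\ell,\qquad\underline\lambda(\ell)=\liminf_{T\to\infty}\frac1T\min_\X V_T^\ell.
\]
They are monotone, positively homogeneous, and continuous for uniform convergence of costs. If $\ell\in\sT$, then every $1$-optimal control has $\E\int_0^T|Z|dt\le K$. Therefore
\begin{equation}\label{necessary}
|V_T-T\ell(0)|\le K,\qquad\overline\lambda(\ell)=\underline\lambda(\ell)=\ell(0),\qquad\ell\in\sT.
\end{equation}
We exclude in turn the cases $p=0$, $p>1$ and $p=1$.

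\begin{proposition}\label{pzero}
If $\sT\ne\varnothing$, then {\rm(H3)} holds and $p>0$.
\end{proposition}

\begin{proof}
For all $x$ and $T$ there is a control with $\E\int_0^T|Z|dt\le K$, and so $\E|X(t)|\le K/T$ for some $t\le T$. This gives (H3).

Suppose that $p=0$. Lemma \ref{sphere}(i) gives $\Psi(x)=\log|x|+\chi(x/|x|)$ with $\min_a\cL^a\Psi=\nu$. Then $\min_a\cL^ae^{s\Psi}\le s(\nu+Ks)e^{s\Psi}$ for $s>0$. By \eqref{minmax} and Proposition \ref{exponent}, $\nu\ge0$. Put $\f=\Psi+e^{\Psi/2}$. Since $\lan x,\nabla\Psi\ran=1$, the computation of Lemma \ref{Hest} gives $L^u\f\ge N(c|x|^{1/2}-K|x|)\ge0$ for small $x\ne0$. Hence $L^u\f\ge-K|z|$ on $(\X\setminus\{0\})\times U$.

Fix $x\ne0$. Apply It\^o's formula to $\chi_1(\f+k)-k$, with $\chi_1$ as in Lemma \ref{ito}, and let $k\to\infty$. Under the control above, $\E\f(X(t))\ge\f(x)-K$ for all $t\le T$. But $\f\le\log|\cdot|+K$ on $\X$. By Jensen's inequality, $\E|X(t)|$ has a positive lower bound independent of $t$ and $T$. This contradicts the first paragraph.
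\end{proof}

For $p>1$ we construct an excursion from the origin which yields a first-order gain.

\begin{lemma}\label{excursion}
Let $p>1$, let $\ell_1$ be a linear form which does not vanish identically on $\ker b_0$, and let $K_0>0$. There are $T_0\ge1$ and a bounded $v$ such that the solution of \eqref{lin} with $y=0$ satisfies
\[
\E\int_0^{T_0}\ell_1(Y,v)\,dt+K_0\E|Y(T_0)|\le-4.
\]
\end{lemma}

\begin{proof}
Take $\bar z=(\bar x,\bar u)\in\ker b_0$ with $\ell_1(\bar z)=-5$, and let $\delta>0$. By $L^1$-stabilizability there are $R$ and trajectories $Z^i=(Y^i,v^i)$ on $[0,R]$, starting at the basis vectors of $\R^n$, with $\E|Y^i(R)|\le\delta$. Continue them with zero control on $[R,R+1]$, where $\E|Z^i|\le K\delta$.

We form two trajectories from $\bar x$ on $[0,R+1]$. The first uses the constant control $\bar u$ on $[0,1]$, so its mean there is $\bar z$. If $\xi$ is its state at time $1$, it continues as $\sum_i\xi_i\hat Z^i(t-1)$. Here $\hat Z^i$ is the copy of $Z^i$ driven by $W(1+\cdot)-W(1)$, which is independent of $\xi$. The second trajectory is $\sum_i\bar x_iZ^i$.

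Their difference starts at $0$. Since $\E\xi=\bar x$, its expected integral is $\bar z+O(\delta)$. Its final state has $L^1$ norm $O(\delta)$. The constants do not depend on $R$. Take $\delta$ small and $T_0=R+1$, and approximate the control in $L^2$ by a bounded one.
\end{proof}

\begin{proposition}\label{pbig}
Let {\rm(H3)} hold, and let $p$ and $\ell_1$ be as in Lemma \ref{excursion}. There are $\beta,c_1,\e_0>0$ such that, whenever $0<\e\le\e_0$ and $0\le w\,\omega_2(\e)\le c_1\e$,
\[
\overline\lambda\big(\ell_1+\beta|z|+w|z|^2\big)\le-c_1\e.
\]
Consequently, $\nabla\ell(0)$ is orthogonal to $\ker b_0$ for every $\ell\in\sT$.
\end{proposition}

\begin{proof}
Let $\f=(|\ell_1|+2)\Gamma_w$. By \eqref{Gamma}, $\f\le K_0(|x|+w\,\omega_2(|x|))$ with $K_0$ independent of $w$. Take $T_0,Y,v$ from Lemma \ref{excursion}, and $\beta\in(0,1]$ with $\beta\E\int_0^{T_0}|(Y,v)|dt\le1$. Let $S$ be the semigroup of $\ell_1+\beta|z|+w|z|^2$. By \eqref{Gamma} and \eqref{unit},
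\[
S_{T_0}\f(x)\le\f(x)-c|x|,\qquad x\in\X.
\]
If $|x|\le\delta\e$ with $\delta\le1$, use the control $\e v$, which takes values in $U$ for small $\e$. By \eqref{taylor} and Gronwall's inequality, $\E|X(t)-\e Y(t)|^2\le K(\delta\e+\e^2)^2$ on $[0,T_0]$. Since $\omega_2(r)\le\omega_2(\e)(1+r^2/\e^2)$,
\[
S_{T_0}\f(x)\le-3\e+K(\delta\e+\e^2)+Kw\,\omega_2(\e)\le\f(x)-\e
\]
when $\delta,\e_0,c_1$ are small. Thus $S_{T_0}\f\le\f-c\delta\e$ on all of $\X$. Iterating and using $\f\ge0$ gives the first claim, after decreasing $c_1$.

If $\ell\in C^1$ has differential $\ell_1$ at $0$, then $\ell-\ell(0)\le\ell_1+\beta|z|+w|z|^2$ for some $w$. Since $\omega_2(\e)=o(\e)$, we get $\overline\lambda(\ell)<\ell(0)$. By \eqref{necessary}, $\ell\notin\sT$.
\end{proof}

At $p=1$ the gain and the loss have the same order. The gain prevails because it is collected at every scale.

\begin{proposition}\label{pone}
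Let {\rm(H3)} hold and $p=1$. Then $\overline\lambda(\ell-c_0|z|)<\ell(0)$ for all $\ell\in C^1(\B)$ and $c_0>0$.
\end{proposition}

\begin{proof}
Assume $\ell(0)=0$. Let $\ell_1$ be the differential of $\ell$ at $0$, and put $\tilde\ell=\ell-c_0|z|$.

\emph{Step 1: a corrector on the sphere.} For $\chi$ homogeneous of degree zero, write $\cL^a(H\chi)=H(\cG^a\chi+q^a\chi)$ with $q^a=\cL^aH/H$. The operators $\cG^a$ are as in Lemma \ref{sphere}, and $\min_aq^a=0$. For $|\theta|=1$ put
\[
f^a(\theta)=\alpha\,\big[\ell_1(\alpha\theta,v)-c_0\big]/H(\theta).
\]
Then $\alpha^2(\ell_1(z)-c_0|z|)=H(x)f^a(x/|x|)$ when $u=|x|v/\alpha$. For $M\ge1$, Lemma \ref{sphere}(i) gives $\chi$ and $\nu$ with
\begin{equation}\label{corr}
\min_a(\cG^a\chi+2Mq^a+f^a)=\nu,\qquad\|\chi\|_\infty\le K,\qquad\|\chi\|_{C^2}\le KM,
\end{equation}
where $K$ is independent of $M$. We claim that $\nu\le-\nu_0$ for some $\nu_0>0$ independent of $M$.

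Average the inequalities contained in \eqref{corr} at $(\theta,\alpha,v)$ and $(-\theta,\alpha,-v)$. The terms with $\ell_1$ cancel, and the even part $\bar\chi$ of $\chi$ satisfies
\begin{equation}\label{even}
\cG^a\bar\chi+2Mq^a-c_0\alpha/H\ge\nu\qquad\text{for all }a.
\end{equation}
Let $\theta_0$ minimize $H$ on the sphere. Then $H(x)-H(\theta_0)|x|$ has a minimum at $\theta_0$, so $D^2H(\theta_0)\ge H(\theta_0)(I-\theta_0\theta_0^\top)$. As $n\ge2$, this gives $q^a(\pm\theta_0)>0$ whenever $\alpha=0$. By compactness there are $\alpha_0>0$ and a neighborhood $O$ of $\{\pm\theta_0\}$ in which $q^a=0$ implies $\alpha\ge\alpha_0$.

For large $\beta$, the function $g(\theta)=e^{\beta\lan\theta,\theta_0\ran}$ satisfies $\cG^ag\ge c$ outside $O$, for all $a$. At a maximum point of $\bar\chi+\gamma g$, choose $a$ with $q^a=0$. Then \eqref{even} gives $\nu\le-\gamma\cG^ag-c_0\alpha/H$. This is at most $-c\gamma$ outside $O$, and at most $K\gamma-c\alpha_0$ in $O$. A small $\gamma>0$ proves the claim.

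\emph{Step 2: three barriers.} Let $\psi_1=M_0\Gamma_0$, where $\tilde\ell\le(M_0-1)|z|$. On $\{H\le\eta\}$ let
\[
\psi_2=H\cdot\big(M+\chi+\gamma_1\log(H/\eta)\big),\qquad M=\eta^{-1/4},\qquad\psi_2(0)=0.
\]
We choose $\gamma_1>0$ small and then $\eta$ small. By \eqref{Gamma}, $\psi_1\le K\eta|\log\eta|<\psi_2$ on $\{H=\eta\}$. Since $q^a\ge0$,
\[
\cL^a\psi_2/H\le\cG^a\chi+q^a\big(M+\chi+\gamma_1\log(H/\eta)+\gamma_1\big)+K\gamma_1\le\cG^a\chi+2Mq^a+\nu_0/2.
\]
So the minimizing $a$ in \eqref{corr} gives $\cL^a\psi_2/H+f^a\le-\nu_0/2$.

Move $a$ so that $\alpha\ge|x|^{1/2}$, and put $u=|x|v/\alpha$. Then $|z|\le|x|^{1/2}$, and in particular $u\in U$. This move, and the replacement of $L_0^u$ by $L^u$, change the left-hand side by at most $K|x|^{1/2}(M+|\log H|)$. Replacing $\ell_1$ by $\ell$ changes it by at most $K|\ell(z)-\ell_1(z)|/|z|$. Both errors tend to $0$ with $\eta$, uniformly on $\{0<H\le\eta\}$. We fix $\eta$ so that
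\[
\min_u(L^u\psi_2+\tilde\ell)\le-\nu_0H/4\qquad\text{on }\{0<H\le\eta\}.
\]

On a small ball $\{|x|\le r\}\subset\{H<\eta\}$ let $\psi_3=-r/4-M_1|x|^2$. For a fixed nonzero $u\in U$, $L^u|x|^2\ge c$ near $0$. Hence $\min_u(L^u\psi_3+\tilde\ell)\le-1$ if $M_1$ is large. Since $\psi_2/|x|\to-\infty$ at $0$, we can then take $r$ so small that $\psi_2<\psi_3$ on $\{|x|=r\}$. Also $\psi_3<\min(\psi_1,\psi_2)$ on some smaller ball $\{|x|\le r_1\}$.

\emph{Step 3: comparison.} Let $V=V^{\tilde\ell}$ and $\delta>0$. Maximize $V_t(x)+\delta t-\psi_i(x)$ over $t\in[0,T]$, $i\in\{1,2,3\}$ and $x$ in the domain of $\psi_i$. Call the maximum $m_0$, and suppose that it is attained with $t>0$. By the orderings in Step 2, $x$ is interior to its domain if $i=2,3$, and $|x|>r_1$ if $i=1,2$.

If $i=2,3$, the subsolution inequality gives $-\delta\le\min_u(L^u\psi_i+\tilde\ell)\le-c$. If $i=1$, use $V_{t-s}\le m_0-\delta(t-s)+\psi_1$ and \eqref{Gamma}. For small $s$,
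\[
m_0-\delta t+\psi_1(x)=S_s^{\tilde\ell}V_{t-s}(x)\le m_0-\delta(t-s)+\psi_1(x)-\inf_u\E\int_0^s|Z|\,dt',
\]
which gives $\delta\ge r_1/2$. Both conclusions are false for a small $\delta$ independent of $T$. So the maximum is attained at $t=0$, and $V_T\le K-\delta T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\ell$ be an interior point of $\sT$. By Proposition \ref{pzero}, (H3) holds and $p>0$. Since $\dim\ker b_0\ge m\ge1$, Proposition \ref{pbig} excludes $p>1$. The functions $g_\e(z)=\sqrt{|z|^2+\e^2}-\e$ are bounded in $C^1(\B)$ and converge uniformly to $|z|$. For a small $c_0$, all the costs $\ell-c_0g_\e$ lie in $\sT$. By \eqref{necessary} and continuity, $\overline\lambda(\ell-c_0|z|)=\ell(0)$. Proposition \ref{pone} now excludes $p=1$.

Conversely, let (H3) hold and $0<p<1$. By Theorem \ref{suff}, the strictly dissipative costs in $C^1(\B)$ form an open subset of $\sT$. It contains $|z|^2$. By \eqref{necessary}, $\ell+c|z|^2$ is strictly dissipative whenever $\ell\in\sT$ and $c>0$. This gives density. It also shows that every interior point $\ell$ is strictly dissipative, because $\ell-c|z|^2\in\sT$ for small $c$.
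\end{proof}

\section{The Static Optimization Problem above the Threshold}

Let $\ell_0$ be a Lipschitz cost with $\ell_0\asymp|z|^2$. Let $\ell_1$ be a linear form which does not vanish identically on $\ker b_0$, and put
\[
\ell^\eta=\ell_0+\eta\ell_1,\qquad\eta>0.
\]
If (H3) holds and $0<p<1$, Theorem \ref{suff} shows that the long-run value of $\ell^\eta$ is exactly $0$ for small $\eta$. We now treat $p>1$.

When $p>2$, assume also that $\ell_0=F+o(|z|^2)$ for a quadratic form $F$, necessarily positive definite. The control constructed in Proposition \ref{exponent} gives the LQ problem for \eqref{lin} and $F$ a finite infinite-horizon cost. As in \cite[Section 4]{SWY}, its Riccati solutions increase to a matrix $P>0$ which solves the algebraic Riccati equation. This means that
\[
\cQ(z)=F(z)+L_0^u\lan Px,x\ran\ge0,\qquad\cQ(x,\Theta x)=0,
\]
for a matrix $\Theta$, which is then a mean-square stabilizer. Problem \eqref{SWYstatic} for the LQ data has the value
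\begin{equation}\label{V0}
V_*=\min\big\{F(z)+\ell_1(z)+\tr(\si_0(z)^\top P\si_0(z)):\ b_0(z)=0\big\}<0.
\end{equation}

\begin{theorem}\label{static}
Let {\rm(H1)--(H3)} hold and $p>1$, and let $\ell^\eta$ be as above. Let $\lambda$ be either $\overline\lambda$ or $\underline\lambda$. As $\eta\downarrow0$,
\[
-\lambda(\ell^\eta)\asymp\eta^{p/(p-1)}\ \ (1<p<2),\qquad-\lambda(\ell^\eta)\asymp\frac{\eta^2}{|\log\eta|}\ \ (p=2),\qquad\frac{\lambda(\ell^\eta)}{\eta^2}\to V_*\ \ (p>2).
\]
\end{theorem}

\begin{proof}
\emph{The case $1<p\le2$.} Apply Proposition \ref{pbig} with $w=K/\eta$, choosing $\e$ so that $\omega_2(\e)/\e$ is a small multiple of $\eta$. It gives $\overline\lambda(\ell^\eta)\le-c\eta\e$, which has the stated order. For the lower bound we show that, for small $\e$ and every control,
\begin{equation}\label{interp}
\E\int_0^T|Z|\,dt\le K_\e+K\e T+\frac{K\e}{\omega_2(\e)}\,\E\int_0^T|Z|^2dt.
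\end{equation}
Taking $\omega_2(\e)/\e$ to be a large multiple of $\eta$ then gives $\underline\lambda(\ell^\eta)\ge-K\eta\e$.

Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=s^{1/p-2}\vartheta(s/\e^p)$. Then $0\le\Phi'\le K\e^{1-p}$. If $p<2$, Lemma \ref{Hest} and \eqref{chain} give, for $|x|\le r_0$,
\begin{equation}\label{Phiineq}
L^u\Phi(H)\ge c|z|1_{\{H\ge2\e^p\}}-\frac{K\e}{\omega_2(\e)}|z|^2.
\end{equation}
This also holds for $|x|\ge r_0$, where $L^u\Phi(H)\ge-K\e^{1-p}$.

If $p=2$, multiply $\Phi'(s)$ by $\vartheta(2\log s/\log\e)$. The new $\Phi'$ is unchanged for $s\le\e$ and vanishes for $s\ge\e^{1/2}$. Also $\Phi''(s)\ge-K/(\e s|\log\e|)$. The first term of \eqref{chain} is now at least $-K\e^{-3/4}|z|^2$. On $\{H\ge\e\}$ the second is at least $-K|z|^2/(\e|\log\e|)$, and there $|z|\le K\e^{-1/2}|z|^2$. So \eqref{Phiineq} holds again.

The convex function $g=\sqrt{\e^2+|x|^2}$ satisfies $L^ug\ge-K|z|$ everywhere. On $\{H\le2\e^p\}$, \eqref{elliptic} gives $L^ug\ge c|z|^2/\e-K|z|\ge|z|-K\e$. It\^o's formula for $g+K_1\Phi(H)$, with $K_1$ large, proves \eqref{interp}.

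\emph{The case $p>2$: lower bound.} On $\ker b_0$, the objective of \eqref{V0} equals $\cQ+\ell_1$. Let $\bar z=(\bar x,\bar u)$ be its minimizer. For a Lagrange multiplier $\xi\in\R^n$,
\begin{equation}\label{cell}
\cQ(z)+\ell_1(z)+\lan\xi,b_0(z)\ran=V_*+\cQ(z-\bar z).
\end{equation}
Fix $\delta\in(0,1)$ and a much smaller $\delta'>0$. Take $r\le1$ with $|\ell_0-F|\le\delta'|z|^2$ for $|z|\le r$. Let $\zeta(x)=\vartheta(\log|x|/\log r')$, with $r'\le\delta'r$ so small that $|x||\nabla\zeta|+|x|^2|D^2\zeta|\le\delta'$. Then $\f=(1-\delta)\zeta\lan Px,x\ran$ satisfies
\[
L^u\f=(1-\delta)\zeta\,(\cQ-F)+O(\delta')|z|^2.
\]
For $|z|\le r$ this gives $\ell_0+L^u\f\ge(1-\delta)\zeta\cQ+c\delta|z|^2$. For $|z|\ge r$ we have $\zeta(\cQ-F)\ge-K\zeta|x||z|\ge-K\delta'|z|^2$, so $\ell_0+L^u\f\ge c|z|^2$.

Now consider $\ell^\eta+L^u(\f+\eta\lan\xi,x\ran)$ for small $\eta$. Outside a fixed neighborhood of $0$ in which $\zeta=1$ and $|z|\le r$, it is nonnegative. Inside, by \eqref{taylor} and a rescaling of \eqref{cell}, it is at least
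\[
(1-\delta)\cQ+\eta(\ell_1+\lan\xi,b_0\ran)\ge\eta^2V_*/(1-\delta).
\]
It\^o's formula gives $\underline\lambda(\ell^\eta)\ge\eta^2V_*/(1-\delta)$.

\emph{The case $p>2$: upper bound.} Use the feedback $v=\bar u+\Theta(Y-\bar x)$ in the linearized system. By \eqref{cell} and It\^o's formula,
\[
\E\int_0^{R}(F+\ell_1)(Y,v)\,dt\le RV_*+K_1(1+|y|^2),\qquad\E|Y(R)|^2\le K(1+e^{-cR}|y|^2).
\]
Let $\f=M\eta\Gamma_{1/\eta}$ and $R\ge1$. By \eqref{Gamma} and \eqref{unit}, for a large $M$ independent of $\eta$ and $R$,
\[
2K_1|x|^2\le\f\le KM(\eta|x|+|x|^2),\qquad S^{\ell^\eta}_{R}\f\le\f-c|x|^2.
\]
Thus $S_R^{\ell^\eta}\f\le\f+\eta^2RV_*$ at the points $x=\eta y$ with $c|y|^2\ge R|V_*|$. At the remaining points use the control $\eta v1_{\{\eta|v|\le r_0\}}$. As $\eta\to0$, $Z(t)/\eta\to(Y(t),v(t))$ in $L^2$, uniformly in $t\le R$ and in these $y$. Hence
\[
S_R^{\ell^\eta}\f(x)\le\eta^2\big[RV_*+K_1(1+|y|^2)+KM(1+e^{-cR}|y|^2)+o(1)\big].
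\]
For large $R$ the terms with $|y|^2$ are absorbed by $\f(x)$. So $S_R^{\ell^\eta}\f\le\f+\eta^2(RV_*+K+o(1))$ on $\X$, with $K$ independent of $R$. Iterating gives $\limsup_{\eta\to0}\overline\lambda(\ell^\eta)/\eta^2\le V_*+K/R$. Let $R\to\infty$.
\end{proof}

All the regimes with $p>0$ occur in one family.

\begin{example}
Let $n=m=2$ and $\rho\in\R$. Let $W_1,W_2$ be $2\times2$ matrices whose eight entries are independent Brownian motions. Consider
\[
dX=\big[(\rho-|X|^2)X+u\big]dt+\big(1-|X|^2/R^2\big)\big(dW_1\,X+dW_2\,u\big).
\]
Here $U$ is the closed unit disc, and $\X$ is the closed disc of radius $R$ with $R(R^2-\rho)>1$. The coefficients are cut off outside $\X$. On the boundary the noise vanishes and the drift points inward. In the interior the noise is nondegenerate for $x\ne0$, and $\si_0\si_0^\top=|z|^2I$. Thus (H1)--(H3) hold. We have
\[
L_0^u|x|^s=s|x|^{s-2}\Big(\rho|x|^2+\lan x,u\ran+\frac s2|z|^2\Big),\qquad\min_{u\in\R^2}L_0^u|x|^s=\frac{s^2+2\rho s-1}2|x|^s.
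\]
By \eqref{minmax} and Proposition \ref{exponent},
\[
p=\sqrt{1+\rho^2}-\rho.
\]

Take the tracking cost $\ell=|x-\eta e|^2+|u|^2$, where $|e|=1$ and $\eta$ is small. Compare the optimal long-run cost with the cost $\eta^2$ of resting at the origin. The saving has order $\eta^2$ if $\rho<-3/4$, order $\eta^2/|\log\eta|$ if $\rho=-3/4$, and order $\eta^{p/(p-1)}$ if $-3/4<\rho<0$.

If $\rho>0$, the saving is exactly zero and \eqref{TP} holds at the origin. Away from the two ends of $[0,T]$, optimal controls ignore the target. Yet the origin is not even a critical point of $\ell+\Pi(\si)$ on the surface $\{b=0\}$, for any differentiable penalty $\Pi\ge0$ with $\Pi(0)=0$. So no problem of the form \eqref{SWYstatic} finds this turnpike, whereas \eqref{naive} does.
\end{example}

\section{Concluding Remarks}

At an accessible noise-free equilibrium satisfying (H1)--(H2), the critical exponent decides the place of the diffusion in the static problem. For $p>2$ it is the quadratic cost found in \cite{SWY}, to leading order. For $1<p\le2$ it is a cost of a larger order. For $0<p<1$ it is a constraint for an open set of running costs, and near-optimal trajectories approach one point exponentially fast.

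We note the limits of these results. Hypothesis (H2) excludes the single Brownian motion used in \cite{SWY}, whose LQ theorem is not affected. The exclusion of $p=1$ uses the $C^1$ topology, whereas the other cases of Theorem \ref{main} hold in every $C^k$, $k\ge1$, with the same proofs. For $p>1$ we have estimated only the long-run value, and for $1<p\le2$ only up to constants. We leave open whether the exact constant for $1<p<2$ is the value of a static problem with a penalty homogeneous of degree $p$.

\end{document}
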